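\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\smin}{\sigma_{\min}}

\title{A short convergence proof for block Kaczmarz methods for $AXB=C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $AXB=C$ be consistent, where $A$ has no zero rows and $B\ne\zero$.
Wang, Liu, Qu, and Hochstenbach proved that the cyclic block Kaczmarz (BK) method
with stepsize $0<\alpha<2\,\|B\|^{-2}$ converges from any $X^0$ to
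$A^+CB^++X^0-A^+AX^0BB^+$. We give a short, self-contained proof of this theorem.
It shows that the residual tends to zero, and recovers the error from the residual
by an identity. No subsequence, compactness argument, or iteration matrix is needed.
Under the same assumptions, the same relations give an explicit linear rate for BK,
and error bounds for its greedy variants that hold for every realization.
\end{abstract}

\noindent{\bf Keywords:} block Kaczmarz method, consistent linear matrix equation,
cyclic and greedy row selection, convergence, minimum norm solution

\noindent{\bf MSC Classification:} 15A06, 15A24, 65F10

\section{Introduction}\label{sec1}

Let $A\in\R^{m\times p}$, $B\in\R^{q\times n}$, and $C\in\R^{m\times n}$ be such that
\begin{equation}\label{eq}
AXB=C
\end{equation}
has a solution $X\in\R^{p\times q}$. The ranks are arbitrary; we only assume that
$A$ has no zero rows and that $B\ne\zero$. A block Kaczmarz method selects a row
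index $i_k$ and performs the rank-one update
\begin{equation}\label{step}
X^{k+1}=X^k+\tfrac{\alpha}{\|A_{i_k,:}\|^2}\,A_{i_k,:}^T\,
(C_{i_k,:}-A_{i_k,:}\,X^kB)\,B^T,\qquad 0<\alpha<2\,\|B\|^{-2}.
\end{equation}
For $q=n=1$ and $B=1$ this is the relaxed Kaczmarz method \cite{Kac} for $Ax=b$.
Wang, Liu, Qu, and Hochstenbach \cite[Thm.~3.2]{WLQH} (see also \cite{WLQ}) show that,
if the rows are taken cyclically, the iterates converge from any $X^0$ to
\begin{equation}\label{limit}
X_*^0:=A^+CB^++X^0-A^+AX^0BB^+.
\end{equation}
The purpose of this note is to simplify the proof of that theorem.

\medskip\noindent{\bf Related work.}
Xing, Bao, and Li \cite{XBL} analyze \eqref{step} with randomly sampled rows.
Besides the cyclic method, \cite{WLQH} treats three greedy methods, which build on
the selection rules of Bai and Wu \cite{BW1,BW2}.

Convergence proofs for cyclic methods commonly start from the fact that a step
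decreases the error. They differ in what comes next. The proof in \cite{WLQH},
modeled on Jiang and Wang \cite{JW}, extracts a cluster point and then identifies it.
The shortest route that we know from the literature goes back to Tanabe \cite{Tan}
(see also \cite{Popa}). There the $m$ steps of a sweep are composed into one linear
map, which shortens every nonzero vector of an invariant subspace, and hence has
norm less than one on that subspace by compactness. Oswald and Zhou \cite{OZ} and
Yu and Diakonikolas \cite{YD} obtain rates for $Ax=b$ by expressing this map through
a triangular matrix.

\medskip\noindent{\bf Some connections with other methods.}
The ingredients of our proof are classical. Passing from vanishing corrections to a
vanishing residual, and from there to a vanishing error, is the traditional way to
treat relaxation methods for positive definite systems; cf.~Ostrowski \cite{Ost}.
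Bounding a residual by the steps of one cycle is standard for projection methods
\cite{BB,BNP}; for $Ax=b$ and $\alpha=1$, our relation \eqref{window} corresponds to
\cite[Eq.~(10)]{YD}. Su, Han, Zeng, and Xie \cite{SHZX} observed, for $Ax=b$, that
greedy randomized selection can be analyzed without expectations, and
Section~\ref{sec4} uses their observation.

\medskip\noindent{\bf Our contributions.}
We base the proof on the identity
\[
X^k-X_*^0=-A^+\,(C-AX^kB)\,B^+,
\]
which is a rearrangement of \cite[Lemma~3.1]{WLQH} and is proved below in two lines.
In \cite{WLQH}, that lemma serves to name a limit whose existence has already been
established. Used at the start, it also gives the existence. What remains is to see
that the residual tends to zero, and this takes one telescoping sum.

Table~\ref{routes} shows what is saved. The sweep operator proof is short as well.
Compared with it, we dispense with the operator, the analysis of equality in the
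descent inequality, and compactness. The only fact from analysis that we use is
that the terms of a convergent series tend to zero. The argument is also
quantitative, and yields a linear rate for arbitrary ranks, which
\cite[Thm.~3.2]{WLQH} does not provide.

\begin{table}[htb]
\centering\small
\caption{What each proof needs in addition to the descent inequality and the
invariance of the null space component.}\label{routes}
\smallskip
\begin{tabular}{p{38mm}p{105mm}}
\hline\rule{0pt}{2.5ex}%
Approach & Remaining steps\\ \hline\rule{0pt}{2.5ex}%
Cluster point \cite{JW,WLQH} & Selected residual rows vanish; extract a subsequence;
its limit is a solution; the whole sequence converges; identify the limit\\[1mm]
Sweep operator \cite{Tan} & Form the operator; analyze the case of equality; use
compactness to bound its norm; pass from sweeps to steps\\[1mm]
Triangular form \cite{OZ,YD} & Derive the sweep matrix; bound its norm on the
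invariant subspace; pass from sweeps to steps\\[1mm]
This note & Selected residual rows vanish; hence all residual rows vanish\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} contains the proof and the
rate. Section~\ref{sec4} derives the bounds for the greedy methods from the same
lemma, and Section~\ref{sec5} concludes.

\section{Notations and preliminaries}\label{sec2}

We write $A_{i,:}$ for row $i$ of $A$, $\|\cdot\|$ for the 2-norm, and $\|\cdot\|_F$
and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.
The Moore--Penrose pseudoinverse satisfies
\begin{equation}\label{mp}
AA^+A=A,\qquad BB^+B=B,\qquad A^+AA^T=A^T,\qquad B^TBB^+=B^T.
\end{equation}
The residual and the error are denoted by
\[
R^k:=C-AX^kB,\qquad E^k:=X^k-X_*^0.
\]
Definition \eqref{limit} says that $X_*^0=X^0+A^+R^0B^+$. By consistency, $R^0=AYB$
for some $Y$, so \eqref{mp} gives $AX_*^0B=AX^0B+R^0=C$. Thus $X_*^0$ solves
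\eqref{eq}, and
\begin{equation}\label{res}
AE^kB=-R^k.
\end{equation}
If $\text{range}(X^0)\subseteq\text{range}(A^T)$ and
$\text{range}((X^0)^T)\subseteq\text{range}(B)$, for instance if $X^0=\zero$, then
$A^+AX^0BB^+=X^0$, and $X_*^0$ is the minimum norm solution $X_*:=A^+CB^+$.

We put $g:=2\alpha-\alpha^2\,\|B\|^2$, so that $0<g\le\|B\|^{-2}$. For the rates only,
we also need the smallest \emph{nonzero} singular value $\smin(A)=\|A^+\|^{-1}$, and
\begin{equation}\label{delta}
\sigma:=\smin(A)\,\smin(B),\qquad \delta:=1-g\,\sigma^2\,\|A\|_F^{-2}\in[0,1).
\end{equation}
This $\delta$ is the factor obtained in \cite{XBL} for random sampling.

\section{The block Kaczmarz method and its convergence}\label{sec3}

\subsection{The general BK method}

Algorithm~\ref{BK} states the cyclic method of \cite{WLQH}.

\begin{algorithm}[htb]\small
\caption{The BK method \cite{WLQH}}\label{BK}
\begin{algorithmic}[1]
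\State {\bf Input:} $X^0\in\R^{p\times q}$ and a stepsize $\alpha$
\For{$k=0,1,2,\dots$}
\State Set $i_k=(k\bmod m)+1$ and obtain $X^{k+1}$ from \eqref{step}
\EndFor
\end{algorithmic}
\end{algorithm}

With the unit column vector $u_k:=A_{i_k,:}^T/\|A_{i_k,:}\|$ and the scaled residual
row $z_k:=R^k_{i_k,:}/\|A_{i_k,:}\|$, a step reads
\begin{equation}\label{update}
X^{k+1}-X^k=\alpha\,u_kz_kB^T,\qquad R^{k+1}-R^k=-\alpha\,Au_kz_kB^TB.
\end{equation}

\begin{lemma}\label{lem}
Let \eqref{eq} be consistent. For any $X^0$ and any choice of the indices $i_k$,
the iterates \eqref{step} satisfy
\begin{align}
E^k&=-A^+R^kB^+,\label{identity}\\
\|E^{k+1}\|_F^2&\le\|E^k\|_F^2-g\,\|z_k\|^2.\label{descent}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{mp} and \eqref{update}, $A^+(R^{k+1}-R^k)B^+=-(X^{k+1}-X^k)$. So
$X^k+A^+R^kB^+$ keeps its initial value $X_*^0$, which is \eqref{identity}.

By \eqref{res}, $\langle E^k,u_kz_kB^T\rangle=\langle u_k^TE^kB,z_k\rangle=-\|z_k\|^2$.
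Hence
\[
\|E^{k+1}\|_F^2=\|E^k\|_F^2-2\alpha\,\|z_k\|^2+\alpha^2\,\|z_kB^T\|^2
\le\|E^k\|_F^2-g\,\|z_k\|^2.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Thm.~3.2]{WLQH}}]\label{main}
Let \eqref{eq} be consistent, where $A$ has no zero rows and $B\ne\zero$, and let
$0<\alpha<2\,\|B\|^{-2}$. For every $X^0\in\R^{p\times q}$, the iterates of
Algorithm~\ref{BK} converge to $X_*^0$.
\end{theorem}

\begin{proof}
Summing \eqref{descent} gives $g\sum_k\|z_k\|^2\le\|E^0\|_F^2$, so $z_k\to\zero$.
Fix a row $i$. For each $k$, this row is selected at some step $\ell$ with
$k\le\ell<k+m$. Then $R^\ell_{i,:}=\|A_{i,:}\|\,z_\ell$, and by \eqref{update},
\begin{equation}\label{window}
R^k_{i,:}=\|A_{i,:}\|\,z_\ell+\alpha\sum_{j=k}^{\ell-1}(A_{i,:}\,u_j)\,z_jB^TB.
\end{equation}
The right-hand side has at most $m$ terms, and each tends to zero as $k\to\infty$.
Thus $R^k\to\zero$, and $E^k=-A^+R^kB^+\to\zero$.
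\end{proof}

This completes the proof of the main result. The rest of the note collects
by-products.

\subsection{An explicit rate}

Taking norms in \eqref{identity} gives
\begin{equation}\label{lower}
\|R^k\|_F\ge\sigma\,\|E^k\|_F.
\end{equation}
Doing the same in \eqref{window} makes the preceding proof quantitative.

\begin{proposition}\label{rate}
Under the assumptions of Theorem~\ref{main}, we have for all $k\ge0$
\[
\|X^{k+m}-X_*^0\|_F^2\le\big(1-\tfrac{1-\delta}{4m}\big)\cdot\|X^k-X_*^0\|_F^2.
\]
\end{proposition}

\begin{proof}
Since $|A_{i,:}\,u_j|\le\|A_{i,:}\|$ and $\alpha\,\|B\|^2<2$, relation \eqref{window}
implies $\|R^k_{i,:}\|\le2\,\|A_{i,:}\|\sum_{j=k}^{k+m-1}\|z_j\|$. We square this, apply
the Cauchy--Schwarz inequality, and sum over $i$. With \eqref{lower} and
\eqref{descent}, we get
\[
\sigma^2\,\|E^k\|_F^2\le\|R^k\|_F^2\le4m\,\|A\|_F^2\sum_{j=k}^{k+m-1}\|z_j\|^2
\le\tfrac{4m\,\|A\|_F^2}{g}\,\big(\|E^k\|_F^2-\|E^{k+m}\|_F^2\big).
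\]
The claim follows because $g\,\sigma^2\,\|A\|_F^{-2}=1-\delta$.
\end{proof}

The constant is not meant to be sharp. For $Ax=b$, bounds of this order have long
been known, and better ones are available; see \cite{OZ} and \cite[Sec.~1.3]{YD}.

\begin{remark}
Periodicity was never used. If every row is selected in any $\tau$ consecutive
steps, both proofs hold with $m$ replaced by $\tau$. For example, the rows may be
reordered before each sweep, with $\tau=2m-1$.
\end{remark}

\begin{remark}
Two further cyclic methods are studied in \cite{WLQH}. If $B$ has full column rank,
with thin QR decomposition $B=QT$, Algorithm~\ref{BK} is applied to $AXQ=CT^{-1}$.
If $B$ has full row rank, it is applied to $AX=CB^+$. When \eqref{eq} is consistent,
so are these equations, and Theorem~\ref{main} covers both for $0<\alpha<2$.
The limit is again $X_*^0$, since $B^+=T^{-1}Q^T$ and $BB^+=QQ^T$ in the first case,
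and $BB^+=I$ in the second.
\end{remark}

\section{The GRBK method and its relaxed and deterministic variants}\label{sec4}

Let $w_i^k:=\|R^k_{i,:}\|^2/\|A_{i,:}\|^2$ and $M_k:=\max_iw_i^k$, and fix
$\theta\in[0,1]$. The greedy methods of \cite{WLQH} use \eqref{step} with an index
satisfying
\begin{equation}\label{greedy}
w^k_{i_k}\ge\theta\,M_k+(1-\theta)\,\tfrac{\|R^k\|_F^2}{\|A\|_F^2}.
\end{equation}
Such an index exists, as $\|R^k\|_F^2/\|A\|_F^2$ is a weighted mean of the $w_i^k$.
The relaxed greedy randomized method (RGRBK) draws among these indices with
probability proportional to $\|R^k_{i,:}\|^2$, and GRBK is the case $\theta=\frac12$.
The maximal weighted residual method (MWRBK) takes $\theta=1$ and the smallest such
index.

The convergence factors of \cite{WLQH} are defined as follows. Let $\bar w_k$ be the
arithmetic mean of the $w_i^k$, let $\Omega_k:=\{i\mid w_i^k<\bar w_k\}$, and let
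$\varepsilon_k:=\bar w_k/M_k$, with $\varepsilon_k:=1$ if $R^k=\zero$. Put
\[
S_k:=\sum_{i\notin\Omega_k}\|A_{i,:}\|^2+\varepsilon_k\sum_{i\in\Omega_k}\|A_{i,:}\|^2,
\qquad
\varphi_{k,\theta}:=\tfrac{\theta}{S_k}+\tfrac{1-\theta}{\|A\|_F^2},
\qquad
\delta_{k,\theta}:=1-g\,\sigma^2\,\varphi_{k,\theta}.
\]
Since $0<S_k\le\|A\|_F^2$, we have $\delta_{k,\theta}\le\delta$. The inequality is
strict if $\theta>0$ and $w_1^k,\dots,w_m^k$ are not all equal.

\begin{theorem}[{cf.~\cite[Thms.~4.2--4.4]{WLQH}}]\label{thmgreedy}
Let $A$, $B$, $C$, and $\alpha$ be as in Theorem~\ref{main}. For every $X^0$ and every
sequence of indices satisfying \eqref{greedy}, the iterates \eqref{step} obey
\begin{equation}\label{g1}
\|X^{k+1}-X_*^0\|_F^2\le\delta_{k,\theta}\cdot\|X^k-X_*^0\|_F^2,
\end{equation}
and therefore
\begin{equation}\label{g2}
\|X^{k+1}-X_*^0\|_F^2\le\prod_{\ell=0}^k\delta_{\ell,\theta}\cdot\|X^0-X_*^0\|_F^2
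\le\delta^{k+1}\cdot\|X^0-X_*^0\|_F^2.
\end{equation}
\end{theorem}

\begin{proof}
We have $w_i^k\le M_k$ for all $i$, and $w_i^k\le\varepsilon_kM_k$ for $i\in\Omega_k$.
Thus $\|R^k\|_F^2=\sum_i\|A_{i,:}\|^2\,w_i^k\le S_kM_k$. By \eqref{greedy} and
\eqref{lower},
\[
\|z_k\|^2=w^k_{i_k}\ge\varphi_{k,\theta}\,\|R^k\|_F^2
\ge\varphi_{k,\theta}\,\sigma^2\,\|E^k\|_F^2,
\]
and \eqref{descent} gives \eqref{g1}. The factors are nonnegative: this follows from
\eqref{g1} if $E^k\ne\zero$, and otherwise $\delta_{k,\theta}=\delta$. Induction now
gives \eqref{g2}.
\end{proof}

\begin{remark}
The bounds in expectation follow by averaging. The factor $\delta_{k,\theta}$ is
determined by $i_0,\dots,i_{k-1}$. Conditioning on these indices, we get
$\E_k[\|E^{k+1}\|_F^2]\le\delta_{k,\theta}\,\|E^k\|_F^2$, while \eqref{g2} gives
\[
\E\big[\|E^{k+1}\|_F^2\big]
\le\E\Big[\prod_{\ell=0}^k\delta_{\ell,\theta}\Big]\cdot\|E^0\|_F^2
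\le\delta^{k+1}\cdot\|E^0\|_F^2.
\]
In \cite[Thms.~4.2 and 4.3]{WLQH} the product is written without an expectation.
As it is a random variable, we read that estimate either in this averaged form or
in the pathwise form \eqref{g2}. Under the range conditions on $X^0$ from
Section~\ref{sec2}, $X_*^0$ is the minimum norm solution $X_*$ used there.
\end{remark}

\section{Conclusions}\label{sec5}

For a consistent equation \eqref{eq} with no zero rows in $A$, and for
$0<\alpha<2\,\|B\|^{-2}$, the convergence of the block Kaczmarz methods rests on the
two relations of Lemma~\ref{lem}: the residual determines the error, and a step
reduces the squared error by at least $g\,\|z_k\|^2$. A selection rule only has to
ensure that the selected rows $z_k$ control the whole residual. The cyclic rule does
this within $m$ steps, by \eqref{window}, and a greedy rule does it in one step.
Inconsistent equations have not been considered here.

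\end{document}
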